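\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{center}{\Large\bf
AN OPTICAL EQUIVALENCE THEOREM\\[1mm]
FOR HAAR RANDOM LINEAR OPTICAL MODULES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We show that the input of a Haar random $m$ mode linear optical module can be replaced by a signed mixture of states in which only one mode is occupied. The input may be any state of finite intensity $E$ and the cost function may be defined by any bounded observable, provided that neither depends on the module. For $\epsilon\ge 2^{2-m/2}$, a mixture of total weight $(1+E/m)\poly(1/\epsilon)$ reproduces the cost function with root mean square error at most $\epsilon$ times that of a single measurement outcome. If the state or the observable commutes with the total photon number, the mixture consists of number-projected coherent states and its weight is $\poly(1/\epsilon)$, independently of $m$ and $E$. It follows that, for product inputs of polynomial intensity and adaptive single mode detection with any efficient post-processing, the cost function can be estimated classically to inverse polynomial accuracy in polynomial time, on average over the module. We also show that if the mean square gradient is exponentially small for a number-projected coherent state with polynomially many photons, then it is exponentially small for every state with that photon number.
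\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum optical neural network (QONN) alternates parameterized linear optical modules with fixed nonlinear layers \cite{steinbrecher}. Volkoff \cite{volkoff} showed that a randomly initialized module can avoid the barren plateau landscapes (BPL) of generic qubit circuits \cite{mcclean}, and that the intensity of the light decides whether it does. That analysis concerns coherent inputs, whose propagation is classical. It leaves open what happens for Fock, squeezed and other nonclassical inputs, whose output statistics involve permanents \cite{aa} or hafnians. These inputs matter because, for qubits, the known ways of avoiding BPL tend to make the cost function classically computable as well \cite{cerezo}. Two questions therefore arise. Can nonclassical light remove a BPL that coherent light suffers from? Can it give a random module a measurable cost function that is out of reach of classical computers? We address both by reducing arbitrary inputs to light that occupies a single mode.

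We first specify the cost functions. Let $\F$ be the Fock space of $m\ge4$ modes, and let $\hat U$ be the linear optical unitary associated with $U\in\mathcal{U}(m)$. The module may be part of a larger network, so we allow a further system $\mathcal{R}$ that bypasses it. For a state $\rho$ and a bounded observable $H$ on $\F\otimes\mathcal{R}$, put
\begin{equation}
C_\rho(U)=\tr\big[H\,\hat U\rho\,\hat U^*\big],\qquad
\sigma^2=\Ex_U\tr\big[H^2\,\hat U\rho\,\hat U^*\big]\le\Vert H\Vert^2 .
\label{eq:cost}
\end{equation}
Throughout, $U$ is Haar distributed, and $\rho$ and $H$ do not depend on $U$. The number $\sigma$ is the root mean square of one measurement outcome, so $S$ runs of the experiment determine $C_\rho(U)$ with mean square error at most $\sigma^2/S$. The intensity is $E=\tr\rho\hat N$, where $\hat N$ counts the photons in the $m$ modes. For a unit vector $v\in\mathbb{C}^m$, let $a^*(v)=\sum_jv_ja_j^*$ and
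\begin{equation}
\ket{v,n}=(n!)^{-1/2}a^*(v)^n\ket{0}.
\end{equation}
This is a coherent state of the mode $v$ projected onto $n$ photons, and we call it a \emph{mean field state}. It propagates classically: $\hat U\ket{v,n}=\ket{Uv,n}$.

The optical equivalence theorem \cite{sudarshan,klauder} expresses any state as a limit of signed mixtures of coherent states, with no bound on the total weight, i.e., on the sum of the absolute values of the coefficients. Our main result (Theorem \ref{thm:main}) is a version with bounded weight. For $2^{2-m/2}\le\epsilon\le1$, we replace $\rho$ by a signed mixture of states with one occupied mode, in such a way that every cost function (\ref{eq:cost}) changes by at most $\epsilon\sigma$ in root mean square. The weight is $(1+E/m)\poly(1/\epsilon)$. If $\rho$ or $H$ commutes with $\hat N$, as for Fock inputs or photon counting, then only mean field states occur and the weight is $\poly(1/\epsilon)$ at every intensity. In that case the input is simply measured, and the module receives light prepared from the classical record. For $n=o(m)$ photons the weight is $\epsilon^{-2-o(1)}$, and no measure-and-prepare scheme has a smaller exponent.

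Both questions then have negative answers in wide generality. At a definite, polynomially large photon number, an exponentially small mean square gradient for mean field inputs implies the same for all inputs (Proposition \ref{prop:bpl}). For product or matrix product inputs with polynomially many photons, followed by adaptive single mode detection and any efficient post-processing, the cost function can be estimated classically to inverse polynomial accuracy in polynomial time, on average over $U$ (Theorem \ref{thm:alg}). At a definite photon number this extends to a constant number of independent Haar random modules separated by Kerr layers (Proposition \ref{prop:qonn}).

The closest earlier results are the following. The decomposition of photonic operators into irreducible representations \cite{arienzo,mhiri} gives exact second moments of cost functions, and the trainability of photonic circuits has been studied further in \cite{monbroussou,makarovskiy}. Monbroussou et al.\ \cite{monbroussou} leave open whether Fock inputs can avoid exponential concentration while escaping classical simulation. Lim and Oh \cite{limoh} estimate product observables of polynomial Hilbert--Schmidt norm and expectations of phase shifters, and ask about general groupings of the outcomes. Seron et al.\ \cite{seron} treat linear statistics of the photon counts. These two works do not need an average over $U$, but they restrict the observable. Dou et al.\ \cite{dou} estimate general functions of the photon counts on Haar average for Gaussian boson sampling with finite squeezing, where the relevant photon number is $O(m)$. They truncate the expansion in irreducible representations, in the spirit of \cite{kalai}. For general inputs and intensities, representations of exponential dimension contribute to the cost function (Sec.~\ref{sec:basic}), so we use a construction that retains them.

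Several of our tools are borrowed. Sampling from signed mixtures is due to \cite{pashayan}, and replacing a quantum wire by measure-and-prepare operations is known as wire cutting \cite{peng}. An exact cut needs a weight of the order of the Hilbert space dimension \cite{brenner}. Mean field states were used to simulate lossy boson sampling in \cite{oszmaniec}. The channel we start from is the Berezin transform \cite{berezin,chiribella}, and we remove its noise by Richardson extrapolation, as in error mitigation \cite{temme}. The new ingredients are a bound, uniform in the input state and the intensity, on the contribution of each representation, and an extrapolation whose weight is polynomial in exactly the range that this bound leaves.

We write $\Pi_n$ for the projector onto the $n$ photon space $\F_n$, and $dv$ for the uniform probability measure on the unit sphere of $\mathbb{C}^m$. For real $\nu\ge0$ let $D_\nu=\prod_{i=1}^{m-1}(1+\nu/i)$, so that $D_n=\dim\F_n$. By Schur's lemma,
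\begin{equation}
D_n\int dv\,\ket{v,n}\bra{v,n}=\Pi_n .
\label{eq:res}
\end{equation}
The operator norm is $\Vert\cdot\Vert$, the Hilbert--Schmidt norm is $\Vert\cdot\Vert_2$, and $\Vert F\Vert_{L^2}^2=\Ex_U|F(U)|^2$. Inner products are linear in the second argument. Identity operators on $\mathcal{R}$ are omitted, and $C_\rho$ is extended linearly to trace class $\rho$.

\section{Measuring the input of a module: basic example}\label{sec:basic}

Given a unit vector $v$ and $\nu\ge0$, define a random unit vector
\begin{equation}
w=\sqrt{x}\,v+\sqrt{1-x}\,\xi,\qquad x\sim\mathrm{Beta}(\nu+1,m-1),
\label{eq:kernel}
\end{equation}
where $\xi$ is an independent uniform unit vector orthogonal to $v$. Thus $w$ is a noisy copy of $v$, and the noise decreases with $\nu$. Let
\begin{equation}
\B_\nu(\rho)=\int dv\;\Ex_{w|v}\,J_{wv}\,\rho\,J_{wv}^*,\qquad
J_{wv}=\sum_n\sqrt{D_n}\ket{w,n}\bra{v,n}.
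\label{eq:channel}
\end{equation}
By (\ref{eq:res}) this is a quantum channel. It commutes with conjugation by every $\hat U$ and preserves each block $\Pi_{n'}(\cdot)\Pi_n$. Its output is a mixture of states in which only the mode $w$ is occupied.

On $\F_n$ the channel has a simple meaning. Heterodyne detection of $\psi\in\F_n$ gives $z\in\mathbb{C}^m$ with density $\pi^{-m}e^{-|z|^2}|z|^{2n}|\braket{v,n|\psi}|^2/n!$, where $v=z/|z|$. The direction $v$ therefore has density $D_n|\braket{v,n|\psi}|^2$. So $\B_\nu$ heterodynes the input, perturbs the observed direction, and prepares a mean field state.

Suppose now that $\rho$ has $n\ge1$ photons and $H=\sum h_{ij}a_i^*a_j$ on $\F_n$, with $\tr h=0$. The case $k=1$ of Proposition \ref{prop:eig} below shows that, for integers $N\ge n$, the channel $\B_N$ multiplies the cost function by $\frac{n}{n+m}\cdot\frac{N}{N+m}$. With $A=n+m$, the combination
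\begin{equation}
\frac{2A+2n}{n}\,\B_{n+A}-\frac{2A+n}{n}\,\B_{n}
\end{equation}
is trace preserving and reproduces the cost function exactly. Its weight is $7+4m/n$, which is large when the light is dim. In that case, however, the cost function is small: Proposition \ref{prop:norm} gives $\Vert C_\rho\Vert_{L^2}^2\le 3\sigma^2n/(n+m)$. Either the weight is $O(\epsilon^{-2})$, or the cost function is below $\epsilon\sigma$ and needs no correction.

We will establish such an alternative for correlations of every order $k$ simultaneously. High orders cannot simply be dropped. For a mean field input and an observable of pure order $k$, Sec.~\ref{sec:bpl} gives $\Vert C_\rho\Vert_{L^2}^2=\sigma^2\prod_{i<k}\frac{n-i}{n+m+i}$. At $n=m^2$ and $k=m$ the product tends to $e^{-2}$, although the space of such observables has dimension exponential in $m$.

\section{BPL for nonclassical input states}\label{sec:bpl}

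Fix integers $0\le n\le n'$ and put $\delta=n'-n$. The group $\mathcal{U}(m)$ acts on linear maps $T:\F_n\to\F_{n'}$ by $T\mapsto\hat UT\hat U^*$. We use two cases of Pieri's rule \cite{fulton}.
\begin{itemize}
\item The space of these maps is an orthogonal sum $V_0\oplus\dots\oplus V_n$ of pairwise inequivalent irreducible representations. The space $V_k$ has highest weight $(k+\delta,0,\dots,0,-k)$ and contains the restriction of $(a_1^*)^{k+\delta}a_2^k$.
\item Every highest weight of $\F_n\otimes\F_{n'}$ has the form $(n+n'-j,j,0,\dots,0)$.
\end{itemize}
Write $p=k+\delta$ and $d_k=\dim V_k$, and let $\{T_a\}$ be an orthonormal basis of $V_k$. The numbers
\begin{equation}
\pi_\ell=\binom{\ell+k+m-2}{\ell}\binom{n'-\ell}{p-\ell}\Big/\binom{n'+k+m-1}{p},\qquad 0\le\ell\le p,
\label{eq:pi}
\end{equation}
sum to one by the Chu--Vandermonde identity. Define
\begin{equation}
\beta_k=\pi_0,\qquad \kappa_k=\sum_{\ell=0}^p\pi_\ell\Big/\binom{\ell+m-2}{\ell},
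\label{eq:kappa}
\end{equation}
so that $\beta_k\le\kappa_k\le1$. The dependence on $n,n'$ is left implicit. We have
\begin{equation}
\beta_k=\prod_{i=0}^{p-1}\frac{n'-i}{n'+k+m-1-i}=\frac{D_n}{D_{n'}}\,g_k(n),\qquad
g_k(N):=\prod_{i=0}^{k-1}\frac{N-i}{N+m+\delta+i}.
\label{eq:beta}
\end{equation}
For later use we note that
\begin{equation}
g_k(n)\le\Big(\frac{n}{n+m+\delta}\Big)^k,\qquad
g_k(n)\le\prod_{i=0}^{k-1}\frac{n-i}{n+1+i}\le e^{-k^2/(n+1/2)},
\label{eq:gbounds}
\end{equation}
where the last step is $\frac{1-x}{1+x}\le e^{-2x}$ at $x=\frac{i+1/2}{n+1/2}$.

The next proposition shows that $\beta_k$ measures the overlap of mean field states with $V_k$, while $\kappa_k$ bounds the overlap of all states.

\begin{proposition}\label{prop:norm}
Every $T\in V_k$ with $\Vert T\Vert_2=1$ satisfies
\begin{equation}
D_n\int dv\,|\bra{v,n'}T\ket{v,n}|^2=\beta_k,\qquad \Vert T\Vert^2\le\frac{d_k}{D_n}\,\kappa_k .
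\label{eq:norm}
\end{equation}
\end{proposition}

\begin{proof}
Let $P^v_\ell$ project $\F_{n'}$ onto the states with exactly $\ell$ photons outside the mode $v$. We first show that
\begin{equation}
D_n\int dv\,\Vert P_\ell^v\,T\ket{v,n}\Vert^2=\pi_\ell ,
\label{eq:scatter}
\end{equation}
with $\pi_\ell=0$ for $\ell>p$. The left side is an invariant Hermitian form in $T$, so it is constant on the unit sphere of $V_k$. Its sum over $\ell$ is one, by (\ref{eq:res}). It therefore suffices to evaluate it for $T\propto(a_1^*)^pa_2^k$, up to a factor independent of $\ell$. For this choice, $T\ket{v,n}\propto v_2^k(a_1^*)^pa^*(v)^{n-k}\ket{0}$. Write $a_1^*=\bar v_1a^*(v)+\sqrt{1-x}\,a^*(\xi)$, with $x=|v_1|^2$ and $\xi$ a unit vector orthogonal to $v$. The binomial theorem gives
\begin{equation*}
\Vert P_\ell^vT\ket{v,n}\Vert^2\propto\binom p\ell^2\ell!\,(n'-\ell)!\;x^{p-\ell}(1-x)^\ell\,|v_2|^{2k}.
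\end{equation*}
Here $x\sim\mathrm{Beta}(1,m-1)$, and $|v_2|^2/(1-x)$ is independent of $x$. Hence the integral of $x^{p-\ell}(1-x)^\ell|v_2|^{2k}$ is proportional to $(p-\ell)!\,(\ell+k+m-2)!$. This proves (\ref{eq:scatter}), and the case $\ell=0$ is the first claim.

For the second claim we pass to two copies, a step familiar from lower bounds in quantum learning \cite{cchl}. The operator $Z=\sum_aT_a\otimes T_a^*$ from $\F_n\otimes\F_{n'}$ to $\F_{n'}\otimes\F_n$ does not depend on the choice of orthonormal basis, so it commutes with $\hat U\otimes\hat U$. For unit vectors $\psi\in\F_n$ and $\phi\in\F_{n'}$,
\begin{equation*}
|\bra\phi T\ket\psi|^2\le\sum_a|\bra\phi T_a\ket\psi|^2=\bra{\phi\otimes\psi}Z\ket{\psi\otimes\phi}\le\Vert Z\Vert .
\end{equation*}
The top eigenspace of $Z^*Z$ is a subrepresentation, so it contains a highest weight vector $\Psi$. The weight of a vector lists the total occupation of each mode. By Pieri's rule, all photons of $\Psi$ and of $Z\Psi$ are thus in modes $1$ and $2$. Let $P$ project onto the vacuum of modes $3,\dots,m$, and put $S_a=PT_aP$. Then
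\begin{equation*}
\Vert Z\Vert\le\Big\Vert\sum_aS_a\otimes S_a^*\Big\Vert\le\Big\Vert\sum_aS_a^*S_a\Big\Vert ,
\end{equation*}
where the second step is the Cauchy--Schwarz inequality for $\sum_a\langle(I\otimes S_a)\Psi',(S_a\otimes I)\Psi''\rangle$.

The operator $\sum_aS_a^*S_a$ commutes with the group $\mathcal{U}(2)$ of the first two modes, which acts irreducibly on $P\F_n$. It is therefore a scalar on that space. With $e_1$ the first basis vector, the scalar is $\tr P\tau$, where $\tau=\sum_aT_a\ket{e_1,n}\bra{e_1,n}T_a^*$. The operator $\tau$ commutes with the group $\mathcal{U}(m-1)$ of modes $2,\dots,m$. The ranges of the $P^{e_1}_\ell$ are inequivalent irreducible representations of this group, so $\tau$ is a linear combination of the $P_\ell^{e_1}$. The range of $P^{e_1}_\ell$ has dimension $\binom{\ell+m-2}{\ell}$, and $\tr PP_\ell^{e_1}=1$. Finally, $\sum_a\Vert P_\ell^vT_a\ket{v,n}\Vert^2$ does not depend on $v$, so (\ref{eq:scatter}) gives $\tr P_\ell^{e_1}\tau=d_k\pi_\ell/D_n$. Hence $\tr P\tau=d_k\kappa_k/D_n$.
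\end{proof}

It remains to compare $\kappa_k$ with $\beta_k$. The comparison involves neither $n$ nor $n'$.

\begin{proposition}\label{prop:decay}
Let $s$ be an integer with $1\le s\le m-2$. If $\beta_k\le16^{-s}$, then $\kappa_k\le2^{1-s}$. In all cases, $\kappa_k\le s\,e^{4s^2/(m-1)}\beta_k+2^{1-s}$.
\end{proposition}

\begin{proof}
If $n'=0$ then $\kappa_0=\beta_0=1$, so assume $n'\ge1$. By (\ref{eq:pi}), the $\ell$th term of $\kappa_k$ equals
\begin{equation}
\beta_k\prod_{i=0}^{\ell-1}\frac{(p-i)(k+m-1+i)}{(n'-i)(m-1+i)}\le\beta_k\,t^\ell,\qquad t:=\frac{p\,(k+m-1)}{n'(m-1)} .
\label{eq:terms}
\end{equation}
Put $\Lambda=\log_2(1/\beta_k)$. From (\ref{eq:beta}) and the inequality $1+x\ge2^x$ on $[0,1]$,
\begin{equation}
\Lambda\ge p\log_2\Big(1+\frac{k+m-1}{n'}\Big)\ge\frac{pk}{n'} .
\label{eq:Lambda}
\end{equation}
Since $p\le n'$, it follows that $t\le1+\Lambda/(m-1)$. For $\ell\ge s$ we have $\binom{\ell+m-2}{\ell}\ge\binom{2s}{s}\ge2^s$. Therefore
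\begin{equation*}
\kappa_k\le s\,\beta_k\Big(1+\frac{\Lambda}{m-1}\Big)^s+2^{-s}.
\end{equation*}
If $\Lambda=xs$ with $x\ge4$, the first term is at most $s\,(2^{-x}(1+x))^s\le s\,(5/16)^s\le2^{-s}$. If $\Lambda\le4s$, it is at most $s\,e^{4s^2/(m-1)}\beta_k$.
\end{proof}

Take $n'=n$, and write $Y_k$ for the component in $V_k$ of an operator $Y$ on $\F_n$. For any state $\rho$ on $\F_n$, and for $\rho^v=\ket{v,n}\bra{v,n}$, Proposition \ref{prop:norm} gives
\begin{equation}
\Vert\rho_k\Vert_2^2\le\frac{d_k}{D_n}\kappa_k,\qquad\Vert\rho^v_k\Vert_2^2=\frac{d_k}{D_n}\beta_k .
\label{eq:purity}
\end{equation}
We apply this to gradients. As in \cite{volkoff}, we single out one parameter by writing $U=U_+e^{\theta X}U_-$, where $X$ is an anti-Hermitian $m\times m$ matrix and $U_\pm$ are independent and Haar distributed.

\begin{proposition}\label{prop:bpl}
For every state $\rho$ and observable $H$ on $\F_n$, and every integer $1\le s\le m-2$,
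\begin{equation}
\Ex\,(\partial_\theta C_\rho)^2\le s\,e^{4s^2/(m-1)}\;\Ex\,(\partial_\theta C_{\rho^v})^2+2^{3-s}n^2\Vert X\Vert^2\Vert H\Vert^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $X^{(k)}$ be the action of $X$ on $V_k$, which has norm at most $2n\Vert X\Vert$. Schur orthogonality in $U_+$ and in $U_-$ gives
\begin{equation*}
\Ex\,(\partial_\theta C_\rho)^2=\sum_k\frac{\Vert X^{(k)}\Vert_2^2}{d_k}\cdot\frac{\Vert H_k\Vert_2^2\,\Vert\rho_k\Vert_2^2}{d_k}.
\end{equation*}
Now use (\ref{eq:purity}) and Proposition \ref{prop:decay}, together with $\Vert X^{(k)}\Vert_2^2/d_k\le4n^2\Vert X\Vert^2$ and $\sum_k\Vert H_k\Vert_2^2\le D_n\Vert H\Vert^2$.
\end{proof}

Suppose that $n$, $\Vert X\Vert$ and $\Vert H\Vert$ are polynomial in $m$. If the mean field input has mean square gradient $O(e^{-bm})$ with $b>0$, take $s=\lfloor b'm\rfloor$ with $0<b'<\min(1,\sqrt b/2)$. Then every $n$ photon input has an exponentially small mean square gradient, and hence a BPL. Taking $s=O(\log m)$ instead shows that an inverse polynomial mean square gradient exceeds its mean field value by a factor of at most $O(\log m)$.

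\section{Optical equivalence for random modules}\label{sec:main}

We keep the notation of Sec.~\ref{sec:bpl}. The first step is to diagonalize the channels (\ref{eq:channel}). For $\delta=0$, the numbers $g_k(n)$ are the known eigenvalues of the Berezin transform \cite{berezin}.

\begin{proposition}\label{prop:eig}
Let $N\ge n$ be an integer and $\nu=N+\delta/2$. Then $\B_\nu$ acts on $V_k$ as multiplication by
\begin{equation}
\sqrt{\frac{D_n}{D_{n'}}}\;\frac{D_\nu}{D_{N+\delta}}\;g_k(n)\,g_k(N).
\label{eq:eig}
\end{equation}
\end{proposition}

\begin{proof}
Let $Q_T(v)=\bra{v,n'}T\ket{v,n}$. As $T$ ranges over $V_k$, these functions form the span of the rotations of $\bar v_1^pv_2^k$. The same space of functions is obtained from the pair $(N,N+\delta)$ in place of $(n,n')$.

For that pair, the map $T\mapsto D_N\int du\,Q_T(u)\ket{u,N+\delta}\bra{u,N}$ commutes with the group action, so it is a scalar on the $k$th component. By (\ref{eq:norm}) and (\ref{eq:beta}), the scalar is $D_Ng_k(N)/D_{N+\delta}$. Taking matrix elements between mean field states, we find that every $Q$ in the above space satisfies
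\begin{equation*}
\int du\,\langle v,u\rangle^{N+\delta}\langle u,v\rangle^NQ(u)=\frac{g_k(N)}{D_{N+\delta}}\,Q(v).
\end{equation*}
A uniform $u$ can be written as $e^{i\varphi}(\sqrt x\,v+\sqrt{1-x}\,\xi)$, with $x\sim\mathrm{Beta}(1,m-1)$ and $\xi$ as in (\ref{eq:kernel}). Since $Q(e^{i\varphi}u)=e^{-i\delta\varphi}Q(u)$, the integrand is $x^\nu Q(\sqrt x\,v+\sqrt{1-x}\,\xi)$. The density of $\mathrm{Beta}(\nu+1,m-1)$ with respect to $\mathrm{Beta}(1,m-1)$ is $D_\nu x^\nu$. Hence $\Ex_{w|v}Q(w)=D_\nu\,g_k(N)\,Q(v)/D_{N+\delta}$.

The channel $\B_\nu$ is also a scalar on $V_k$. For $\Vert T\Vert_2=1$, this scalar is
\begin{equation*}
\tr T^*\B_\nu(T)=\sqrt{D_nD_{n'}}\int dv\,Q_T(v)\,\overline{\Ex_{w|v}Q_T(w)} .
\end{equation*}
The result follows from $\int dv\,|Q_T|^2=g_k(n)/D_{n'}$.
\end{proof}

To undo the factor $g_k(n)$, we need a combination of the $g_k(N)$ that approximates $1/g_k(n)$. The rational function $g_k$ satisfies $1/g_k(n)=g_k(-n-m-\delta)$ for every $k$, so this is a problem of extrapolation in $N$. For $n\ge1$ and $1\le K\le n$, put $A=n+m+\delta$ and, for $0\le j\le K$,
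\begin{equation}
N_j=n+j\Big\lceil\frac AK\Big\rceil,\qquad B_j=N_j+m+\delta,\qquad
b_j=\prod_{i=0}^{K-1}\frac{B_j+i}{n-i}\prod_{\substack{0\le i\le K\\ i\ne j}}\frac{B_i+n}{B_j-B_i}.
\label{eq:weights}
\end{equation}
For $K=0$ put $N_0=n$, $B_0=A$ and $b_0=1$. The following is proved in Appendix \ref{app:extra}.

\begin{proposition}\label{prop:extra}
Let $n\ge1$ and $0\le K\le n$. Then $\sum_j|b_j|\le(240A/n)^K$. The numbers
\begin{equation}
r_k=g_k(n)\sum_{j=0}^Kb_j\,g_k(N_j),\qquad0\le k\le n,
\end{equation}
lie in $[0,1]$. They satisfy $r_k=1$ for $k\le K$, and $1-r_k\le2^{-K}g_k(n)^{-7}$ for $k\le n/8$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $2^{2-m/2}\le\epsilon\le1$ and $\Gamma_\epsilon=(3/\epsilon)^{544}$. There is an explicit map
\begin{equation}
\Phi(\rho)=\sum_\alpha c_\alpha\,\B_{\nu_\alpha}(R_\alpha\,\rho\,R_\alpha),\qquad c_\alpha\in\mathbb{R},
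\label{eq:Phi}
\end{equation}
depending only on $m$ and $\epsilon$, in which each $R_\alpha$ has the form $\Pi_n$ or $\Pi_n\pm\Pi_{n'}$ with $n<n'$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $\mathcal{R}$, every state $\rho$ on $\F\otimes\mathcal{R}$ of finite intensity, and every bounded observable $H$,
\begin{equation}
\Ex_U\big|C_\rho(U)-C_{\Phi(\rho)}(U)\big|^2\le\epsilon^2\sigma^2 .
\label{eq:main}
\end{equation}
\item[(b)] $\sum_\alpha|c_\alpha|R_\alpha^2\le\Gamma_\epsilon(1+\hat N/m)$. Thus $\Phi(\rho)$ is a signed mixture of states with one occupied mode, of weight at most $\Gamma_\epsilon(1+E/m)$.
\item[(c)] If $\rho$ or $H$ commutes with $\hat N$, the terms with $R_\alpha=\Pi_n\pm\Pi_{n'}$ can be deleted. The remaining terms measure the input and prepare mean field states, and their weight is at most $\Gamma_\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
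Let $s=\lceil\log_2(4/\epsilon^2)\rceil$ and $\eta=16^{-s}$. Then $2\le s\le m-2$ and $\eta^{-68}\le(8/\epsilon^2)^{272}\le\Gamma_\epsilon$.

\emph{Construction.} Call a pair $n\le n'$ \emph{retained} if $D_{n'}/D_n\le1/\eta$. For a retained pair, let $k_*$ be the largest $k\le n$ with $g_k(n)\ge\eta$, and take $K=\min(k_*,32s)$ in (\ref{eq:weights}). If $n=0$, this means $K=0$ and $r_0=1$. Define
\begin{equation*}
\Phi_{n'n}=\sum_{j=0}^Kb_j'\,\B_{N_j+\delta/2},\qquad b_j'=b_j\sqrt{\frac{D_{n'}}{D_n}}\;\frac{D_{N_j+\delta}}{D_{N_j+\delta/2}} .
\end{equation*}
By Proposition \ref{prop:eig}, $\Phi_{n'n}$ multiplies $V_k$ by $r_k$. It commutes with taking adjoints, so it also multiplies the adjoints of the elements of $V_k$ by $r_k$. Let $\Phi$ act as $\Phi_{n'n}$ on the blocks $\Pi_{n'}\rho\Pi_n$ and $\Pi_n\rho\Pi_{n'}$ of each retained pair. Let it annihilate the blocks of the other pairs, for which we set $r_k=0$. For $n<n'$ and $R_\pm=\Pi_n\pm\Pi_{n'}$,
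\begin{equation*}
\Pi_{n'}\rho\Pi_n+\Pi_n\rho\Pi_{n'}=\tfrac12\big(R_+\rho R_+-R_-\rho R_-\big),
\end{equation*}
so $\Phi$ has the form (\ref{eq:Phi}).

\emph{Weight.} For $n\ge1$, (\ref{eq:gbounds}) gives $(A/n)^K\le1/g_K(n)\le1/\eta$. Also $240^K\le\eta^{-64}$. Hence $\sum_j|b_j|\le\eta^{-65}$, which is trivially true for $n=0$ as well. The ratio $D_{N+\delta}/D_N=\prod_{i=1}^{m-1}\big(1+\frac{\delta}{N+i}\big)$ is nonincreasing in $N$, so
\begin{equation*}
\sum_j|b_j'|\le(D_{n'}/D_n)^{3/2}\,\eta^{-65}\le\eta^{-66.5}.
\end{equation*}
The same product formula shows that a retained pair has $\delta\le\eta^{-1}(n+m)/(m-1)$. A given photon number $n$ therefore belongs to at most $1+2\eta^{-1}\frac{n+m}{m-1}\le4\eta^{-1}(1+n/m)$ retained pairs. Since $R_\pm^2=\Pi_n+\Pi_{n'}$ and $4\le\eta^{-1/2}$, this proves (b). In particular, (\ref{eq:Phi}) converges in trace norm. If $\rho$ or $H$ commutes with $\hat N$, the blocks with $n\ne n'$ do not contribute to the cost function. Each diagonal block carries weight at most $\eta^{-65}$, which proves (c).

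\emph{Error in one representation.} We claim that, for all $n\le n'$ and all $k$,
\begin{equation}
(1-r_k)^2\kappa_k\le2^{1-s}.
\label{eq:key}
\end{equation}
If the pair is not retained, or if $k>k_*$, then $\beta_k<\eta$ by (\ref{eq:beta}). In these cases (\ref{eq:key}) follows from Proposition \ref{prop:decay} and $r_k\in[0,1]$. If $k\le K$, then $r_k=1$. In the remaining case $32s=K<k\le k_*$. By (\ref{eq:gbounds}), $k_*^2\le4s(n+\frac12)\ln2\le4sn$, and so $k_*\le4sn/k_*<n/8$. Proposition \ref{prop:extra} then gives $1-r_k\le2^{-32s}\eta^{-7}=\eta$, and (\ref{eq:key}) follows from $\kappa_k\le1$.

\emph{Error in one block.} By enlarging $\mathcal{R}$ we may assume that $\rho=\ket\psi\bra\psi$. Put $\psi_n=\Pi_n\psi$ and
\begin{equation*}
C_{n'n}(U)=\bra{\psi_{n'}}\hat U^*H\hat U\ket{\psi_n},\qquad\sigma_{n'n}^2=\Ex_U\Vert\Pi_{n'}H\hat U\psi_n\Vert^2 .
\end{equation*}
Averaging over the global phase of $U$ shows that $\sum_{n,n'}\sigma_{n'n}^2=\sigma^2$. For $n\le n'$, expand $\Pi_{n'}H\Pi_n=\sum_{k,a}T_{k,a}\otimes H_{k,a}$ in orthonormal bases $\{T_{k,a}\}_a$ of the $V_k$, with $H_{k,a}$ acting on $\mathcal{R}$. Since $\Ex_U\hat U^*T^*T'\hat U=\tr(T^*T')\Pi_n/D_n$, we have
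\begin{equation*}
\sigma_{n'n}^2=\sum_kh_k,\qquad h_k:=\frac1{D_n}\sum_a\Vert H_{k,a}\psi_n\Vert^2 .
\end{equation*}
The expansion of $H$ splits $C_{n'n}$ into mutually orthogonal functions $C^k_{n'n}$. By Schur orthogonality and Proposition \ref{prop:norm},
\begin{align*}
\Vert C^k_{n'n}\Vert_{L^2}^2&=\frac1{d_k}\sum_{a,b}|\bra{\psi_{n'}}T_{k,b}\otimes H_{k,a}\ket{\psi_n}|^2\\
&=\frac1{d_k}\sum_a\ \max_{T\in V_k,\ \Vert T\Vert_2=1}|\bra{\psi_{n'}}T\otimes H_{k,a}\ket{\psi_n}|^2
\ \le\ \kappa_k\,\Vert\psi_{n'}\Vert^2\,h_k .
\end{align*}
Replacing $\rho$ by $\Phi(\rho)$ multiplies $C^k_{n'n}$ by $r_k$. The error $e_{n'n}=\sum_k(1-r_k)C^k_{n'n}$ thus satisfies
\begin{equation}
\Vert e_{n'n}\Vert_{L^2}^2\le\max_k\big[(1-r_k)^2\kappa_k\big]\,\Vert\psi_{n'}\Vert^2\,\sigma_{n'n}^2 .
\label{eq:block}
\end{equation}

\emph{Total error.} First restrict all sums to $n,n'\le\bar n$. For $\delta\ge0$ let $e_\delta=\sum_ne_{n+\delta,n}$. By (\ref{eq:key}), (\ref{eq:block}), the triangle inequality and the Cauchy--Schwarz inequality, $\Vert e_\delta\Vert_{L^2}^2\le2^{1-s}\sum_n\sigma_{n+\delta,n}^2$. The total error is $e_0+\sum_{\delta>0}(e_\delta+\bar e_\delta)$. These functions are mutually orthogonal, because $e_\delta(e^{i\varphi}U)=e^{-i\delta\varphi}e_\delta(U)$. The squared norm of the total error is therefore at most $2^{2-s}\sigma^2\le\epsilon^2\sigma^2$. As $\bar n\to\infty$, the truncations of $\rho$ and $\Phi(\rho)$ converge in trace norm, which proves (a).
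\end{proof}

We have not optimized the exponent in $\Gamma_\epsilon$. It is much smaller in the sublinear intensity regime of \cite{volkoff}, and some polynomial growth in $1/\epsilon$ is unavoidable.

\begin{proposition}\label{prop:opt}
Let $n\ge1$. Consider real combinations $\Phi=\sum_jc_j\mathcal{E}_j$ of measure-and-prepare channels on $\F_n$ that satisfy (\ref{eq:main}) for all states and observables on $\F_n$.
\begin{enumerate}
\item[(a)] If $n<m/2$ and $0<\epsilon\le1$, there is such a combination with $\sum_j|c_j|\le\epsilon^{-2\ln(240q)/\ln(q/3)}$, where $q=1+m/n$. This is $\epsilon^{-2-o(1)}$ for $n=o(m)$.
\item[(b)] Suppose that $4\epsilon^2=n/(n+m)$, or that $n\ge9m$ and $2^{-m/4}\le\epsilon\le1/2$. Then every such combination has $\sum_j|c_j|\ge1/(32\epsilon^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $t\le2$ in (\ref{eq:terms}), so $\kappa_k\le(2^{k+1}-1)\beta_k\le(3/q)^k$ by (\ref{eq:gbounds}). Let $K$ be the largest $k\le n$ with $(3/q)^k\ge\epsilon^2$, and take $\Phi=\sum_jb_j\B_{N_j}$. Then $(1-r_k)^2\kappa_k\le\epsilon^2$ for all $k$, and (\ref{eq:block}) gives (\ref{eq:main}). The weight is at most $(240q)^K$, and $(q/3)^K\le\epsilon^{-2}$.

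(b) Suppose that $\beta_k\ge4\epsilon^2$. Take a Hermitian $H\in V_k$ with $\tr H^2=D_n$. Then $\sigma=1$ and $\Vert C_Y\Vert_{L^2}^2=D_n\Vert Y_k\Vert_2^2/d_k$ for every $Y$. By (\ref{eq:main}) and (\ref{eq:purity}), $\Vert(\rho^v-\Phi(\rho^v))_k\Vert_2\le\frac12\Vert\rho_k^v\Vert_2$, and hence $\tr[\rho^v_k\,\Phi(\rho^v)]\ge\frac12\Vert\rho_k^v\Vert_2^2$. Averaging over $v$ with Schur orthogonality gives $\sum_a\tr T_a^*\Phi(T_a)\ge d_k/2$. On the other hand, let $\mathcal{E}(Y)=\sum_i\tr(M_iY)\,\omega_i$ for a POVM $\{M_i\}$ and states $\omega_i$. By (\ref{eq:purity}),
\begin{equation*}
\Big|\sum_a\tr T_a^*\mathcal{E}(T_a)\Big|\le\sum_i\Vert(M_i)_k\Vert_2\Vert(\omega_i)_k\Vert_2\le\frac{d_k\kappa_k}{D_n}\sum_i\tr M_i=d_k\kappa_k .
\end{equation*}
The same holds for continuous POVMs. Thus $\sum_j|c_j|\ge1/(2\kappa_k)$.

In the first case take $k=1$, for which $\beta_1=4\epsilon^2$ and $\kappa_1\le3\beta_1$. In the second case take the largest $k$ with $\beta_k\ge4\epsilon^2$. Then $\Lambda\le m/2-2$, so (\ref{eq:gbounds}) gives $k^2\le nm/2$ and $k\le n/4$. It follows that $\beta_{k+1}/\beta_k=\frac{n-k}{n+m+k}\ge\frac12$, whence $\beta_k<8\epsilon^2$. Since $k+m-1\le n$, the first inequality in (\ref{eq:Lambda}) gives $t\le\Lambda/(m-1)\le\frac12$. Therefore $\kappa_k\le2\beta_k<16\epsilon^2$.
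\end{proof}

\section{Classical estimation of cost functions}\label{sec:alg}

Theorem \ref{thm:main} separates the input from the measurement. To estimate the cost function, it is enough to simulate the measurement (\ref{eq:channel}) on the input, and to simulate the detector on light in one mode. Both tasks are easy under the following conditions.
\begin{enumerate}
\item[(I)] The input is a given matrix product state $\psi$ of the $m$ modes, with bond dimension $\chi$ and at most $\bar n$ photons. Product states have $\chi=1$.
\item[(M)] The output modes are measured one after another. Each measurement is a POVM with finitely many outcomes, whose matrices up to $\bar n$ photons can be computed in polynomial time from the earlier outcomes. The cost $C(U)$ is the expectation of a real function $f$ of all the outcomes, which is computable in polynomial time. Neither the POVMs nor $f$ depend on $U$.
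\end{enumerate}
Condition (M) includes photon counting, threshold detection, and binned homodyne or heterodyne detection with feedforward. Let $\sigma_f^2$ be the mean of $f^2$ over the outcomes and over $U$. In running times we count arithmetic operations on real numbers and draws of uniform and Gaussian random variables.

\begin{theorem}\label{thm:alg}
Assume (I) and (M), and let $2^{2-m/2}\le\epsilon\le1$. There is a classical randomized algorithm which, given $U$, runs in expected time $\poly(m,\bar n,\chi,1/\epsilon)$ and returns a number $\tilde C(U)$ with
\begin{equation}
\Ex\,|\tilde C(U)-C(U)|^2\le2\epsilon^2\sigma_f^2 .
\end{equation}
The expectation is over Haar distributed $U$ and the randomness of the algorithm.
\end{theorem}

\begin{proof}
Let $\{M_y\}$ be the joint POVM and $H=\sum_yf(y)M_y$. Then $H^2\le\sum_yf(y)^2M_y$, so $\sigma\le\sigma_f$. In (\ref{eq:Phi}) we keep the polynomially many terms with $n,n'\le\bar n$, since the others vanish or cancel. Put $\gamma=\sum_\alpha|c_\alpha|\Vert R_\alpha\psi\Vert^2$, which is at most $\bar\gamma:=\Gamma_\epsilon(1+\bar n/m)$. One trial consists of four steps.
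\begin{enumerate}
\item Draw $\alpha$ with probability $|c_\alpha|\Vert R_\alpha\psi\Vert^2/\gamma$, and put $\phi=R_\alpha\psi/\Vert R_\alpha\psi\Vert$.
\item Draw $n$ with probability $\Vert\Pi_n\phi\Vert^2$. Draw a heterodyne outcome $z$ of the normalized state $\Pi_n\phi$, and put $v=z/|z|$.
\item Draw $w$ from (\ref{eq:kernel}) with $\nu=\nu_\alpha$.
\item Draw an outcome $y$ of the measurement (M) on the normalized state
\begin{equation}
\hat UJ_{wv}\phi=\sum_{l}\sqrt{D_l}\,\braket{v,l|\phi}\ket{Uw,l},
\label{eq:out}
\end{equation}
and return $Y=\gamma\operatorname{sgn}(c_\alpha)f(y)$.
\end{enumerate}
By Sec.~\ref{sec:basic}, $v$ has density $\sum_nD_n|\braket{v,n|\phi}|^2=\Vert J_{wv}\phi\Vert^2$. So for each $U$ the mean of $Y$ is $C_{\Phi(\rho)}(U)$, where $\rho=\ket\psi\bra\psi$.

Let $\mu_n$ be the mean of $f^2$ in the state $\Pi_n/D_n$. The Haar average of a state depends only on its photon number distribution, which $\B_\nu$ preserves. Hence, by Theorem \ref{thm:main}(b),
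\begin{equation*}
\Ex\,Y^2=\gamma\sum_{\alpha,n}|c_\alpha|\,\Vert\Pi_nR_\alpha\psi\Vert^2\mu_n\le\bar\gamma^2\sum_n\Vert\Pi_n\psi\Vert^2\mu_n=\bar\gamma^2\sigma_f^2 .
\end{equation*}
The average of $\lceil\bar\gamma^2/\epsilon^2\rceil$ trials has mean square sampling error at most $\epsilon^2\sigma_f^2$. Its mean square bias is at most $\epsilon^2\sigma_f^2$, by (\ref{eq:main}).

It remains to implement one trial. Storing the running photon count in the bond index shows that $\Pi_n\psi$ is a matrix product state of bond dimension at most $\chi(n+1)$. The state $\ket{v,l}$ is proportional to the $l$ photon component of a product of coherent states, so it has bond dimension at most $l+1$. The sum (\ref{eq:out}) has at most two terms. Norms, overlaps, and the state of one mode conditioned on measurements of the preceding modes can all be computed in polynomial time for such states \cite{vidal}. This covers steps 1 and 4.

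In step 2, the conditional state $\tau$ of the next mode satisfies $\tau\le(\bar n+1)\operatorname{diag}\tau$ in the Fock basis. Its heterodyne outcome can therefore be drawn by rejection from that of $\operatorname{diag}\tau$, with $\bar n+1$ attempts on average. For a Fock state $\ket j$, the outcome has uniform phase and $\mathrm{Gamma}(j+1)$ squared modulus. In step 3, $2\nu_\alpha$ is a polynomially bounded integer, so $x$ is a ratio of sums of squared Gaussian variables.
\end{proof}

For polynomial $\bar n$ and $\chi$, the algorithm thus attains in polynomial time the error bound $\sigma_f^2/S$ of any polynomial number $S$ of experimental runs. If the variance of $C(U)$ is at least $\sigma_f^2/\poly(m)$, the error can be made any inverse polynomial fraction of the standard deviation of $C(U)$. For the class (I), (M), this answers the question of \cite{monbroussou} in the Haar average sense: a cost function that does not concentrate can be estimated classically. The class contains all Fock inputs with polynomially many photons, together with all efficiently computable observables that are diagonal in the Fock basis.

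For bounded $f$ there are two immediate extensions. First, consider a product of single mode states with efficiently computable Fock amplitudes and total intensity $E$, such as squeezed or cat states. Truncating each mode at $E/\epsilon^2$ photons discards probability at most $\epsilon^2$, and so changes the cost by $O(\epsilon\max|f|)$ for every $U$. Second, $U_+e^{\theta X}U_-$ is Haar distributed for each $\theta$, and $|\partial_\theta^2C|\le(2\bar n\Vert X\Vert)^2\max|f|$. Finite differences therefore give the gradient to inverse polynomial accuracy as well.

Finally, the replacement can be made in every layer of a QONN.

\begin{proposition}\label{prop:qonn}
Consider $L$ independent Haar random modules, separated by given products of single mode unitaries that are diagonal in the Fock basis, such as Kerr gates of any strength. Assume (I) with exactly $n$ photons, and (M) with $|f|\le1$. For $L\,2^{2-m/2}\le\epsilon\le1$, the cost $C(U_1,\dots,U_L)$ can be estimated classically with mean square error at most $2\epsilon^2$, in expected time $\Gamma_{\epsilon/L}^{2L}\poly(m,n,\chi,L,1/\epsilon)$.
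\end{proposition}

\begin{proof}
Let $\Phi$ be the map of Theorem \ref{thm:main} for accuracy $\epsilon/L$, restricted to $\F_n$. As a function of $U_j$, the cost is a sum of matrix coefficients of $V_0,\dots,V_n$. Inserting $\Phi$ before module $j$ multiplies the $k$th part by $r_k\in[0,1]$. This defines a contraction $\mathcal{M}_j$ on the subspace of $L^2(\mathcal{U}(m)^L)$ formed by such functions. Theorem \ref{thm:main}, applied with the other modules fixed, gives $\Vert(1-\mathcal{M}_j)C\Vert_{L^2}\le\epsilon/L$. Hence
\begin{equation*}
\Vert C-\mathcal{M}_1\cdots\mathcal{M}_LC\Vert_{L^2}\le\sum_{j=1}^L\Vert\mathcal{M}_1\cdots\mathcal{M}_{j-1}(1-\mathcal{M}_j)C\Vert_{L^2}\le\epsilon .
\end{equation*}
To estimate $\mathcal{M}_1\cdots\mathcal{M}_LC$, carry out steps 1--3 before each module and step 4 at the end, multiplying the signed weights. Each state that is heterodyned is either $\psi$ or a mean field state acted on by single mode unitaries, so it has polynomial bond dimension. Each trial is bounded by $\Gamma_{\epsilon/L}^L$ in absolute value, so $\lceil\Gamma_{\epsilon/L}^{2L}/\epsilon^2\rceil$ trials suffice.
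\end{proof}

\section{Discussion}

The restriction to coherent light in \cite{volkoff} turns out to lose little for Haar random modules. At a definite, polynomially large photon number, number-projected coherent states decide whether any input can avoid an exponentially small mean square gradient. Signed mixtures of them reproduce every cost function at the accuracy accessible with polynomially many runs. Any superpolynomial difficulty in estimating such a cost function on average must come from heterodyning the input or from evaluating the observable on mean field states. Multiphoton interference inside the module does not supply it.

The results are averages over $U$, with an input and a measurement that do not depend on $U$. They do not provide a sampler for the output distribution, and so they are consistent with the conjectured hardness of boson sampling \cite{aa}. They extend to a law of $U$ whose density with respect to Haar measure is at most $B$, at the price of a factor $B$ in the mean square error. They also cover models in which the random module is left untrained and only a classical readout of polynomially many features of type (M) is optimized. They do not cover a long training trajectory, which may reach a set of very small Haar measure.

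Several questions remain. The exponent in $\Gamma_\epsilon$ is far too large for practical use, and Proposition \ref{prop:opt} determines the optimal exponent only for $n=o(m)$. We do not know whether the factor $1+E/m$ is needed when both the input and the measurement are phase sensitive. Lastly, Proposition \ref{prop:qonn} gives polynomial time only for constant depth, and quasipolynomial time for polylogarithmic depth. Whether deeper random Kerr networks can be estimated in polynomial time at high intensity is left open.

\appendix
\section{Extrapolation in the noise parameter}\label{app:extra}

We prove Proposition \ref{prop:extra}. The bound on the weight is trivial for $K=0$. For $K\ge1$, put $\Delta=\lceil A/K\rceil$. Then $A\le B_j\le3A$, so the numerators in (\ref{eq:weights}) are at most $4A$. Also $\prod_{i<K}(n-i)\ge(n!)^{K/n}\ge(n/e)^K$ and $\prod_{i\ne j}|B_j-B_i|=\Delta^Kj!\,(K-j)!$. Hence
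\begin{equation*}
\sum_j|b_j|\le\Big(\frac{4eA}{n}\Big)^K\Big(\frac{4A}{\Delta}\Big)^K\frac{2^K}{K!}\le\Big(\frac{32e^2A}{n}\Big)^K\le\Big(\frac{240A}{n}\Big)^K .
\end{equation*}

For the remaining claims, fix $k$ and change variables to $y=-n/(N+m+\delta)$. The nodes become $y_j=-n/B_j\in[-n/A,0)\subset(-1,0)$. Define
\begin{equation*}
G(y)=\prod_{i=0}^{k-1}\frac{n+(m+\delta+i)y}{n-iy},\qquad W(y)=\prod_{i=0}^{K-1}(n-iy),\qquad F=WG .
\end{equation*}
Direct substitution gives
\begin{equation*}
G(y_j)=g_k(N_j),\qquad G(1)=\frac1{g_k(n)},\qquad b_j=\frac{W(y_j)}{W(1)}\prod_{i\ne j}\frac{1-y_i}{y_j-y_i}.
\end{equation*}
Let $\mathcal{P}$ be the polynomial of degree at most $K$ that interpolates $F$ at $y_0,\dots,y_K$. By Lagrange's formula, $r_k=\mathcal{P}(1)/F(1)$. If $k\le K$, then $F$ is itself a polynomial of degree at most $K$, so $r_k=1$.

If $k>K$, then
\begin{equation*}
F(y)=\prod_{i=0}^{k-1}\big(n+(m+\delta+i)y\big)\prod_{i=K}^{k-1}\frac1{n-iy}.
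\end{equation*}
Since $i\le n-1$, each factor is positive and has nonnegative derivatives of all orders on $[-n/A,1]$. The same is then true of $F$. By the Hermite--Genocchi formula \cite{deboor}, a divided difference $F[x_0,\dots,x_j]$ is the average of $F^{(j)}/j!$ over uniformly random convex combinations of $x_0,\dots,x_j$. On this interval it is therefore nonnegative, and nondecreasing in each argument. Newton's formulas
\begin{equation*}
\mathcal{P}(1)=\sum_{j=0}^KF[y_0,\dots,y_j]\prod_{i<j}(1-y_i),\qquad
F(1)-\mathcal{P}(1)=F[y_0,\dots,y_K,1]\prod_{j=0}^K(1-y_j)
\end{equation*}
now show that $0\le r_k\le1$.

Finally, let $K<k\le n/8$. The Taylor series $F(y)=\sum_jF_jy^j$ has nonnegative coefficients and converges at $y=4$. Moving the nodes $y_j$ up to $0$ gives
\begin{equation*}
F(1)-\mathcal{P}(1)\le2^{K+1}F[0,\dots,0,1]=2^{K+1}\sum_{j>K}F_j\le2^{-K-1}F(4).
\end{equation*}
We have $0<W(4)\le W(1)$. Moreover, $1+4x\le(1+x)^8$ for $x\ge0$, and $(1-4x)^{-1}\le e^{8x}\le(1-x)^{-8}$ for $0\le x\le1/8$. These inequalities give $G(4)\le G(1)^8$. Therefore $1-r_k\le2^{-K-1}G(1)^7\le2^{-K}g_k(n)^{-7}$. \qed

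\end{document}
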